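# A short convergence proof for a corrected distributed switching mirror descent in information centric networking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information centric networking (ICN); Flow control; Switching mirror descent; Duality gap

## Abstract

The main theorem of Wang et al. (2020) asserts that their distributed switching mirror descent algorithm (DSMDA), with step size $h$, has duality gap at most $\Theta h$ after more than $2\sigma/h^2$ iterations. We show that this is false as printed: on a network with two links and three clients, the gap stays above $1/10$ for all small $h$. We then prove the bound, with the same threshold, for a corrected algorithm that still communicates only along delivery paths. The essential change is the schedule: links sharing a client act in turn, and a client takes its next objective step once all its links have released it. We also correct the formula for the mirror step, fix the unit of rate, and include the Lipschitz constant of the objective in $\Theta$. The result covers every feasible multicast, multi-rate instance with a differentiable, concave, Lipschitz utility. Its proof consists of a one-variable Taylor estimate and one telescoping sum.

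## 1. Introduction

Adaptive video streaming benefits from two features of ICN: routers cache content, and they merge requests for the same video. A flow therefore loads a link only at the rate of its fastest receiver. Sharing bandwidth among such flows is a non-smooth concave optimization problem, which the network should solve without a coordinator.

Wang et al. (2020) proposed DSMDA for this problem, together with a second stage that converts the resulting rates into video bitrates. Their central result, Theorem 2, bounds the duality gap of DSMDA. Its proof uses a strong convexity proposition, an optimality lemma and three cases, according to whether no client, every client or only some clients see an overloaded link.

This paper concerns that theorem. Its contributions are the following.

(1) **The printed statement is false**, so it cannot be proved verbatim. Proposition 1 gives a counterexample that survives both correcting the update formula and enlarging the constant.

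(2) The bound is recovered by a local change of schedule. For feasible problems, with the corrected mirror step and normalized rates, Theorem 1 gives a gap of at most $Mh$ once $k>2\sigma/h^2$, where $M$ is the Lipschitz constant of the objective. The overload test, step sizes and multiplier formula are those of DSMDA. The topology is arbitrary, and so is the timing, provided that links sharing a client act in turn.

(3) The proof, in Appendix B, is short and self-contained. It uses no strong convexity, optimality condition or three-point identity. It also needs no separate treatment of clients that are in different phases.

Section 2 reviews earlier work and Section 3 presents the example. Sections 4 and 5 give the model and the algorithms. Section 6 states the results and Section 7 concludes.

## 2. Related work

### 2.1. Switching methods

Polyak (1967) introduced switching between objective and constraint steps, and Nemirovsky and Yudin (1983) extended it to mirror descent. The closest antecedent of Theorem 1 is the centralized primal-dual analysis of Nesterov (2014, 2018), which recovers multipliers from the accumulated constraint step sizes. The summation in our proof is his.

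Bayandina et al. (2018, Lemma 1 and Theorem 2) give a compact proof of a centralized bound of this kind. Their one-step estimate combines the optimality condition of the mirror step, the three-point identity, strong convexity and the Fenchel–Young inequality. For the entropy, strong convexity is itself a Pinsker-type inequality. We replace these ingredients by a Taylor estimate in the logarithm of one rate. This is a scalar form of the dual smoothness argument familiar from dual averaging (Nesterov, 2009). Because it concerns a single client, it can be summed without a global clock.

### 2.2. Distributed flow control

Kar et al. (2000) gave a primal algorithm in which a user responds to the number of congested links on its path. Every congested link thus has an effect, a property that DSMDA lacks.

Ivanova et al. (2019) applied switching mirror descent to network utility maximization, testing all constraints together. Pasechnyuk (2021) described a protocol in which a decision center performs that test. Our schedule avoids such a center by a waiting rule in the style of the $\alpha$-synchronizer of Awerbuch (1985). Local waiting suffices because a constraint step never raises a rate, and so cannot overload another link.

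## 3. Scenario description

Consider two links of capacity $c$ and three clients watching different videos. Client 1 uses the first link, client 2 uses the second, and client 3 uses both. The constraints are

$$x_1+x_3\le c,\qquad x_2+x_3\le c. \tag{1}$$

Each client has utility $\ln x_i$, and rates lie in $[c/4,c]$.

The allocation $(2c/3,\,2c/3,\,c/3)$ is feasible, and its utility exceeds that of $(c/2,\,c/2,\,c/2)$ by $\ln(32/27)$. Client 3 should receive less than the others because it consumes two resources. Under DSMDA, however, a client responds only to the most overloaded link on its path. All three clients then receive the same feedback and keep equal rates. Proposition 1 makes this precise.

## 4. Problem formulation

There are $n$ clients, with rate vector $x\in Q=[d_{\min},d_{\max}]^n$, where $d_{\min}>0$. Client $i$ uses a set $p_i$ of links. Link $l$ serves a nonempty set $C_l$ of clients, partitioned into flows. The utility $g$ is concave and differentiable, with $|g'|\le M$ on $[d_{\min},d_{\max}]$ for some $M>0$. Put

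$$\hbar(x)=-\sum_{i=1}^n g(x_i),\qquad f_l(x)=\sum_{\text{flows }F\text{ on }l}\ \max_{i\in F}x_i-c_l ,$$

where $c_l$ is the capacity of $l$. The flow control problem is

$$\textbf{P1:}\qquad \text{minimize }\hbar(x)\quad\text{subject to }x\in Q,\ \ f_l(x)\le0\text{ for all }l. \tag{2}$$

We assume that **P1** is feasible and write $\hbar^*$ for its value. For $\lambda\ge0$, the dual function satisfies

$$L(\lambda)=\min_{u\in Q}\Big\{\hbar(u)+\sum_l\lambda_lf_l(u)\Big\}\le\hbar^*. \tag{3}$$

Throughout, $\|\cdot\|$ is the maximum norm, dual to the $\ell_1$ norm used by Wang et al. Each $f_l$ is convex on $\mathbb R^n$ and nondecreasing in every coordinate. Its subgradients $a$ are nonnegative, vanish outside $C_l$, and sum to one on each flow. Hence $0<\|a\|\le1$.

We choose the unit of rate so that

$$n\,d_{\max}\le1. \tag{4}$$

This excludes no instance. It plays the role of the unit modulus of strong convexity used in eq. (C.10) of Wang et al.

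## 5. Distributed algorithm design

### 5.1. The published algorithm

Let $[t]$ be the point of $[d_{\min},d_{\max}]$ nearest to $t$. The Bregman distance of the entropy $\sum_i x_i\ln x_i$ is

$$V[x](u)=\sum_i v(x_i,u_i),\qquad v(x,u)=u\ln(u/x)-u+x .$$

The associated mirror step on $Q$, with step vector $s$, is

$$x_i\leftarrow[x_ie^{-s_i}]. \tag{5}$$

Eq. (15) of Wang et al. has $x_ie^{-s_i-2}$ instead. It omits the clipping, and its extra factor comes from a sign error in $V$.

DSMDA starts at the minimizer $x(0)$ of the entropy on $Q$. Set $\sigma=\max_{u\in Q}V[x(0)](u)$. Link $l$, with current subgradient $a$, is *overloaded* if $f_l(x)>h\|a\|$. There are two kinds of step:

$$\text{feasible:}\quad s_i=-\frac hM\,g'(x_i);\qquad\quad \text{infeasible:}\quad s_i=\alpha a_i,\ \ \alpha=\frac{f_l(x)}{\|a\|^2}. \tag{6}$$

In each iteration, a client with no overloaded link on its path takes the feasible step. Any other client takes the infeasible step for its overloaded link with the largest $f_l$.

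Let $y(1),\dots,y(N)$ be those of the first $k$ iterates at which no link is overloaded. The gap is

$$\rho_k=\frac1N\sum_{m=1}^N\hbar(y(m))-L(\lambda). \tag{7}$$

Theorem 2 of Wang et al. claims that $\rho_k\le\Theta h$ for $k>2\sigma/h^2$, where $\Theta$ is the largest norm of a constraint subgradient along the run.

**Proposition 1.** *In the scenario of Section 3, let $c>0$ and $0<h\le c/50$. Run DSMDA with either (5) or the printed update. Then $N\ge1$ for all large $k$. Whenever $N\ge1$, we have $\rho_k>1/10$ for every $\lambda\ge0$.*

**Proof.** See Appendix A. □

Thus no bound tending to zero with $h$ holds for DSMDA. The published proof overlooks this in the first equality of its eq. (C.19), which replaces a sum over links by a sum over clients. A client on two overloaded links responds to only one of them.

The constant also needs attention. Multiplying $g$ and $M$ by a common factor leaves the iterates unchanged but scales the error in the objective. We therefore take $\Theta$ to bound the objective gradient as well, so that $\Theta\ge M$.

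### 5.2. The corrected algorithm

We keep (5), (6) and the overload test, and change when the steps are taken. Every link and every client has its own round counter, initially 1.

**Algorithm 1.** DSMDA with local rounds.

*Link $l$ in round $m$:*

1. Wait until all clients in $C_l$ are in round $m$.
2. Test for overload. If overloaded, have all clients in $C_l$ take the infeasible step for $l$, and repeat this line.
3. Otherwise, release these clients from round $m$ and enter round $m+1$.

*Client $i$ in round $m$:*

1. Take the infeasible steps requested by links in $p_i$ until all these links have released it from round $m$.
2. Record $y_i(m)=x_i$, take the feasible step, and enter round $m+1$.

A test and its resulting step form one atomic action, during which no other link changes the rates in $C_l$. Subject to this rule, actions may occur in any order. Messages pass only between a link and its own clients. Distant clients may be in different rounds, so $y(m)$ need not be the state of the network at any single instant.

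## 6. Main theoretical results

### 6.1. Convergence analysis

Consider any moment of an execution of Algorithm 1. Let $N$ be the number of rounds completed by all clients. Let $J$ be the set of infeasible steps made so far in rounds $1,\dots,N+1$, where step $j$ belongs to link $l_j$ and has size $\alpha_j$. Put

$$k=N+|J|,\qquad \lambda_l=\frac M{hN}\sum_{j\in J:\ l_j=l}\alpha_j, \tag{8}$$

and define $\rho_k$ by (7), using the recorded vectors $y(m)$. Section 6.2 shows that in synchronous operation $k$ is at least the number of iterations.

**Theorem 1.** *Let **P1** be feasible, with $g$ as in Section 4 and rates normalized by (4). For every $h>0$ and every execution of Algorithm 1, if $k>2\sigma/h^2$, then $N\ge1$ and*

$$\rho_k\le Mh\le\Theta h .$$

*Moreover, $f_l(y(m))\le h$ for every link $l$ and every $m\le N$.*

**Proof.** See Appendix B. □

Convergence to the optimal value as $h\to0$ takes the following form.

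**Corollary 1.** *Under the hypotheses of Theorem 1, the average $\bar y=\frac1N\sum_{m\le N}y(m)$ satisfies $f_l(\bar y)\le h$ for all $l$, and*

$$-nMh\le\hbar(\bar y)-\hbar^*\le Mh .$$

**Proof.** Both upper bounds follow from Theorem 1, convexity and (3). For the lower bound, take any $y\in Q$ with all $f_l(y)\le h$, and put $y_i'=[y_i-h]$. On each link, either some flow's maximum falls by $h$, or all clients end at $d_{\min}$. In both cases $f_l(y')\le0$, in the second because **P1** is feasible. Hence

$$\hbar^*\le\hbar(y')\le\hbar(y)+nMh. \tag{9}$$

Apply this to $y=\bar y$. □

**Remark 1.** The centralized switching method is one execution of Algorithm 1: let one overloaded link act at a time, and postpone all releases until none is overloaded. Theorem 1 therefore includes the centralized bound for **P1**. It also covers the original DSMDA schedule, with update (5), whenever all clients make the same decision in each iteration, as on a single shared link.

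**Remark 2.** The gap function of Wang et al. can also be read with a varying normalizer. Suppose that round $m$ uses a common $M_m>0$ in (6), with $\|\nabla\hbar(y(m))\|\le M_m\le M$. Weight the average in (7) by $1/M_m$, and replace $N/M$ in (8) by $S=\sum_{m\le N}1/M_m$. The same proof gives $\rho_k\le hN/S\le Mh$.

### 6.2. Complexity analysis

For comparison with DSMDA, run Algorithm 1 in synchronous iterations with three phases.

1. Every link that is not waiting performs its test. Those that pass release their clients.
2. A failing link makes its step if it has the largest $f_l$ among the failing links that share a client with it. Ties are broken by a fixed numbering, and the other failing links retest in the next iteration.
3. Every fully released client takes its feasible step.

Links that step together have disjoint sets of clients, so their actions are atomic. Each iteration needs a constant number of messages between a link and each of its clients.

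**Proposition 2.** *After $T$ synchronous iterations, $k\ge T$. Hence, under its assumptions on **P1**, Theorem 1 applies as soon as $T>2\sigma/h^2$.*

**Proof.** Neither $N$ nor $|J|$ ever decreases. At the start of an iteration, every link is in round $N+1$ or later, and those in round $N+1$ are not waiting. If none of the latter fails, all remaining clients complete round $N+1$, so $N$ increases. Otherwise, take the failing link of that round with the highest priority. Any failing link sharing a client with it is in the same round. It therefore makes its step, and $|J|$ increases. □

The algorithm never uses the global quantities $N$ and $k$. For a purely local stopping rule, clients can average over $N_0=\lfloor2\sigma/h^2\rfloor+1$ rounds, at the price of a longer run. Taking $u$ optimal in (12) below and using (9) gives $|J|\le(2n+1)N+2\sigma/h^2$. These $N_0$ rounds therefore finish within $(2n+3)N_0$ iterations.

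## 7. Conclusion

DSMDA can stay a fixed distance from the optimum, because a client responds to only one of its overloaded links. With the corrected mirror step, normalized rates and a local release rule, the gap is at most $Mh$ beyond the claimed threshold, on every feasible instance of **P1**. The proof rests on two properties of the model: the objective and the mirror step separate over clients, and link loads are monotone in the rates. Link updates based on stale rates are not covered and remain a question for further work.

## Appendix A. Proof of Proposition 1

The starting point has equal coordinates. At a point $(t,t,t)$, both links have $f_l=2t-c$, and their gradients $(1,0,1)$ and $(0,1,1)$ have norm 1.

If $2t-c\le h$, all three clients take the same feasible step. Otherwise all three take an infeasible step with $s_i=2t-c$, whichever link client 3 selects. Under either update formula, the coordinates therefore remain equal.

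An infeasible step multiplies $t$ by at most $e^{-h}$ or sets it to $c/4$. So an iterate with no overloaded link eventually occurs.

Every such iterate has $t\le(c+h)/2$. The point $u=(2c/3,\,2c/3,\,c/3)$ is feasible, so $L(\lambda)\le\hbar(u)$ for all $\lambda\ge0$. Consequently

$$\rho_k\ge-3\ln\frac{c+h}2+\ln\frac{4c^3}{27}=\ln\frac{32}{27}-3\ln\Big(1+\frac hc\Big)>0.16-0.06=\frac1{10}.\qquad\square$$

## Appendix B. Proof of Theorem 1

**Lemma 1.** *For $x,u\in[d_{\min},d_{\max}]$ and $s\in\mathbb R$, we have $v(x,u)\ge0$ and*

$$s(x-u)-\tfrac12d_{\max}s^2\le v(x,u)-v([xe^{-s}],u). \tag{10}$$

**Proof.** Let $\psi(z)=\int_{\ln u}^z([e^t]-u)\,dt$, so that $\psi(\ln w)=v(w,u)$ for $w\in[d_{\min},d_{\max}]$. The function $\psi$ is nonnegative and does not increase as $z$ moves toward $\ln u$. Its derivative is $d_{\max}$-Lipschitz. Since clipping moves a point toward $u$, Taylor's inequality gives

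$$v([xe^{-s}],u)\le\psi(\ln x-s)\le v(x,u)-s(x-u)+\tfrac12d_{\max}s^2.\qquad\square$$

**Proof of Theorem 1.** When link $l$ releases its clients from round $m$, we have $f_l(x)\le h\|a\|\le h$. Until such a client records $y_i(m)$, it takes only infeasible steps, which cannot raise its rate. Thus $f_l(y(m))\le h$.

Fix $u\in Q$. Group the feasible steps of each round $m\le N$ into one vector step, with $x=y(m)$ and $s=\frac hM\nabla\hbar(y(m))$. Together with $J$, this gives $k$ vector steps. For each client, they comprise an initial segment of its updates, so (10) telescopes. Summing over clients, and using $d_{\max}\sum_is_i^2\le\|s\|^2$ from (4), we obtain

$$\sum_{\text{the }k\text{ steps}}\Big(\langle s,x-u\rangle-\tfrac12\|s\|^2\Big)\le V[x(0)](u)\le\sigma. \tag{11}$$

By convexity, the term for the feasible step of round $m$ is at least

$$\frac hM\big(\hbar(y(m))-\hbar(u)\big)-\frac{h^2}2,$$

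and the term for an infeasible step is at least

$$\alpha\big(f_l(x)-f_l(u)\big)-\frac{\alpha^2\|a\|^2}2=\frac{f_l(x)^2}{2\|a\|^2}-\alpha f_l(u)\ge\frac{h^2}2-\alpha f_l(u).$$

Substituting into (11) yields

$$\frac hM\sum_{m=1}^N\big(\hbar(y(m))-\hbar(u)\big)-\sum_{j\in J}\alpha_jf_{l_j}(u)\le\sigma+\frac{(N-|J|)h^2}2. \tag{12}$$

If $k=N+|J|>2\sigma/h^2$, the right side is less than $Nh^2$. This forces $N\ge1$, since for $N=0$ a feasible $u$ makes the left side nonnegative. Dividing by $hN/M$ gives

$$\frac1N\sum_{m=1}^N\hbar(y(m))-\Big(\hbar(u)+\sum_l\lambda_lf_l(u)\Big)<Mh .$$

Maximizing over $u\in Q$ proves $\rho_k\le Mh$. □

## References

Awerbuch, B., 1985. Complexity of network synchronization. J. ACM 32 (4), 804–823.

Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A., 2018. Mirror descent and convex optimization problems with non-smooth inequality constraints. In: Large-Scale and Distributed Optimization. Lecture Notes in Mathematics, vol. 2227. Springer, pp. 181–213. arXiv:1710.06612.

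Ivanova, A., Stonyakin, F., Pasechnyuk, D., Vorontsova, E., Gasnikov, A., 2019. Adaptive mirror descent for the network utility maximization problem. arXiv:1911.07354.

Kar, K., Sarkar, S., Tassiulas, L., 2000. A primal algorithm for optimization based rate control for unicast sessions. Technical Report 2000-22, Institute for Systems Research, University of Maryland.

Nemirovsky, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Nesterov, Y., 2009. Primal-dual subgradient methods for convex problems. Math. Program. 120 (1), 221–259.

Nesterov, Y., 2014. Finding primal-dual solutions for huge scale problems. Lecture 3, ADFOCS, Max Planck Institute for Informatics.

Nesterov, Y., 2018. Lectures on Convex Optimization, second ed. Springer.

Pasechnyuk, D., 2021. Network utility maximization by updating individual transmission rates. arXiv:2106.14092.

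Polyak, B.T., 1967. A general method of solving extremum problems. Soviet Math. Dokl. 8, 593–597.

Wang, M., Xu, C., Chen, X., Zhong, L., Muntean, G.-M., 2020. Decentralized asynchronous optimization for dynamic adaptive multimedia streaming over information centric networking. J. Netw. Comput. Appl. 157, 102574.
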